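# Monotone Sequential Calibration: $\Theta(T^{2/3})$ Error for Two Outcomes and $\Theta(T/\log T)$ for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential calibration by *monotone* forecasters, for which raising a past outcome never lowers the current forecast. Zhang (2026) obtains calibration error $O(T^{2/3-\varepsilon})$ efficiently in two steps. An inner procedure uses the conditional means better than rounding does, and a wrapper removes the need to know them.

We determine how much of each step is compatible with monotonicity. For binary outcomes, the optimal monotone error is $\Theta(T^{2/3})$, whether or not the means are revealed. Beating this rate requires violations of monotonicity of size $\Omega(T^{-1/3})$, and violations larger by any polynomial factor suffice. For three ordered outcomes, or two binary events, the second step fails too. A monotone forecaster that is told the means achieves $O(T^{3/4})$, but without them the optimal monotone error is $\Theta(T/\log T)$.

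## 1 Introduction

A user of rain forecasts may reasonably expect two things. The first is calibration: it should rain on about 30% of the days with forecast 30%. The second is monotonicity: if a past dry day had been wet, today's forecast should not be lower. Empirical frequencies, moving averages and Bayesian estimates of a coin's bias are all monotone. This paper determines the cost of asking for both properties.

In the problem of Foster and Vohra (1998), a forecaster predicts $p_t\in[0,1]$ before seeing $y_t\in\{0,1\}$, and is charged
$$
\operatorname{CalErr}_T=\sum_p\Big|\sum_{t\le T:\,p_t=p}(y_t-p)\Big|.
$$
The classical guarantee is $O(T^{2/3})$. Dagan et al. (2024) improved it to $O(T^{2/3-\varepsilon})$, and Zhang (2026) did so in polynomial time. Noarov (2026) has since characterized the optimal exponent $\gamma^*$, attained it efficiently, and proved that $0.58008<\gamma^*<0.60791$.

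Zhang's forecaster has two layers. The outer layer produces a surrogate for the conditional mean of the next outcome, and the inner layer, SPR-Calibration, converts it to one of a few forecast values. Thus one layer estimates and the other rounds. The usual ways of doing both preserve order, but neither of Zhang's layers is designed to. This suggests the question:

> ***Can the improvement over $T^{2/3}$ be obtained by a monotone forecaster?***

The answer is no, regardless of computation or memory. Write $\operatorname{Err}$ for a forecaster's worst-case expected calibration error.

**Theorem 1.** *For binary outcomes, every monotone forecaster has $\operatorname{Err}\ge T^{2/3}/40$. There is a monotone forecaster (Algorithm 1) with $\operatorname{Err}=O(T^{2/3})$.*

We also locate the amount of non-monotonicity at which the barrier disappears. The *inversion* $\operatorname{Inv}$ is the largest drop in the expected forecast caused by raising past outcomes, averaged over rounds.

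**Theorem 2.** *For binary outcomes, every forecaster satisfies*
$$\operatorname{Err}+T\cdot\operatorname{Inv}\ \ge\ T^{2/3}/40 .$$
*Conversely, there is $\kappa>0$ such that for every $a\in(0,1/3]$, a polynomial-time forecaster (Algorithm 2) has*
$$\operatorname{Inv}=O(T^{-1/3+a}\log T),\qquad \operatorname{Err}=O(T^{2/3-\kappa a}\log T).$$

Better surrogates would not help, because the barrier remains for *informed* forecasters, which are told the true means.

**Theorem 3.** *For binary outcomes, every monotone informed forecaster has $\operatorname{Err}=\Omega(T^{2/3})$.*

Theorems 1 and 3 show that, for binary outcomes, a monotone forecaster can at least give up the means at no cost in rate. One more outcome changes this.

**Theorem 4.** *Fix $d\ge2$, and consider either $d+1$ ordered outcomes or $d$ binary events. Every forecaster satisfies*
$$\operatorname{Err}+T\cdot\operatorname{Inv}\ \ge\ \frac{T}{132\,(\lceil\log_2T\rceil+1)} .$$
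*There is a monotone forecaster (Algorithm 3) with $\operatorname{Err}=O(T/\log T)$, and a monotone informed forecaster with $\operatorname{Err}=O(T^{(d+1)/(d+2)})$.*

For example, a monotone forecaster of "no rain, light rain, heavy rain" needs $\exp(\Theta(1/\varepsilon))$ rounds to reach average error $\varepsilon$. If it is told the means, $O(\varepsilon^{-4})$ rounds suffice. So no wrapper for three outcomes can preserve both monotonicity and a polynomial rate.

The binary lower bound compares a slowly rising mean with a constant one. A calibrated forecaster can hardly overshoot a constant mean, so a monotone one can hardly overshoot a rising mean. The last $T^{-1/3}$ of the rise cannot be detected reliably, which makes the forecaster undershoot, and nothing offsets this error. With three outcomes, we show that monotonicity forces the forecast of each event to nearly ignore the other event. We then correlate the two events so that one leads the other at every time scale.

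### 1.1 Related Works

**Rates for binary calibration.** Qiao and Valiant (2021) proved the first lower bound above $\sqrt T$. Further bounds are due to Dagan et al. (2024), Dai and Fishelson (2026), and Noarov (2026). By Noarov's upper bound, no lower bound for unrestricted forecasters can reach $T^{0.608}$. Informed forecasters come from the minimax proof of Hart (2022). The second half of our proof of Theorem 3 follows the idea that nearly truthful forecasts suffer sampling noise, which Collina et al. (2026) use for multicalibration. We know of no earlier lower bounds specific to monotone forecasters.

**Calibration by averaging.** Mannor, Shamma and Arslan (2007) showed that a moving average is weakly calibrated on binary sequences. Random perturbation turns weak calibration into calibration (Kakade and Foster, 2008; Hartline, Wu and Yang, 2025). Algorithm 1 is a quantitative combination of these ideas. Algorithm 3 is a truncated and rounded form of the harmonic forecaster of Fishelson and Mohri (2026), and its analysis is theirs in substance.

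**High-dimensional lower bounds.** Tang (2027), building on work of Zou, proves that the harmonic rate is optimal when the dimension grows with $1/\varepsilon$. That proof uses hidden tests with a triangular pattern of correlations. We use the same pattern, realized by the standard dyadic decomposition of prefixes (Dwork et al., 2010). Here it appears between two fully observed events, in a dimension where unrestricted forecasters have polynomial rates.

**Order-preserving maps.** Theorem 1 is analogous to Godunov's (1959) accuracy barrier for monotone difference schemes. The first step in the proof of Theorem 4 uses an observation of Crandall and Tartar (1980) about maps that preserve both order and sums.

## 2 Problem Setting

The outcome set $\mathcal Y$ is either the cube $\{0,1\}^d$ or the chain $\{y\in\{0,1\}^d:y^1\ge\dots\ge y^d\}$. The chain encodes $d+1$ ordered outcomes, and $d=1$ is the binary problem. Vectors and sequences are ordered coordinatewise.

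In round $t$, a randomized forecaster outputs $p_t\in\operatorname{conv}\mathcal Y$ after seeing the history $y_{<t}$. Define
$$
\operatorname{CalErr}_T=\sum_p\Big\|\sum_{t:\,p_t=p}(y_t-p)\Big\|_1,\qquad \operatorname{Err}=\max_{y\in\mathcal Y^T}\mathbb E[\operatorname{CalErr}_T].
$$
As in Zhang's Theorem 1, the maximum is over fixed sequences. Our lower bounds therefore hold against adaptive adversaries too. Grouping rounds by forecast shows that every test $f$ with values in $[-1,1]^d$ satisfies
$$
\Big|\sum_t\langle f(p_t),y_t-p_t\rangle\Big|\le\operatorname{CalErr}_T. \tag{1}
$$

An *informed* forecaster faces independent outcomes with means $e_1,\dots,e_T$, and its history in round $t$ is $(e_{\le t},y_{<t})$. Its error is the supremum of $\mathbb E[\operatorname{CalErr}_T]$ over such product distributions. Forecasters are not informed unless we say so.

**Definition 1 (Monotonicity).** A forecaster, informed or not, is *monotone* if $\Pr[p_t^i>\theta]$ is a nondecreasing function of the history for all $t,i,\theta$. The probability is over the forecaster's coins.

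**Definition 2 (Inversion).** Let $\mu_t(y)=\mathbb E[p_t]$ on the fixed sequence $y$. Set
$$
\Delta_t=\max_i\max_{y\le y'}\big(\mu_t^i(y)-\mu_t^i(y')\big),\qquad \operatorname{Inv}=\frac1T\sum_t\Delta_t .
$$

A monotone forecaster has $\operatorname{Inv}=0$. For any forecaster, the *envelope* $\bar\mu_t^i(y)=\max_{y'\le y}\mu_t^i(y')$ is nondecreasing, depends only on $y_{<t}$, and satisfies
$$
\mu_t^i\le\bar\mu_t^i\le\mu_t^i+\Delta_t. \tag{2}
$$
We abbreviate $\mathcal E=\operatorname{Err}+T\cdot\operatorname{Inv}$ and $x_+=\max\{x,0\}$.

## 3 Zhang's Forecaster

The construction for Theorem 2 uses the following guarantee as a black box.

**Lemma 1** (Zhang, 2026, Theorem 1 and Lemma 2). *There is $\gamma\in(1/2,2/3)$ such that, for every horizon $n$, a polynomial-time forecaster $\mathsf F_n$ has expected error $O(n^\gamma)$ on every fixed binary sequence. It uses $O(n^{2\gamma-1})$ distinct forecasts in every run.*

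In that paper's notation, one may take $\gamma=2/3-\varepsilon_{\rm AB}/19$. We need to allow fractional outcomes and early stopping.

**Lemma 2.** *Fix $z_1,\dots,z_{n'}\in[0,1]$ with $n'\le n$. Feed $\mathsf F_n$ independent bits $b_i$ with means $z_i$, and let $q_i$ be its forecasts. Then*
$$\mathbb E\sum_q\Big|\sum_{i\le n':\,q_i=q}(z_i-q)\Big|=O(n^\gamma).$$

*Proof.* Fix the bits and consider the sums $\sum_{i:q_i=q}(b_i-q)$. Padding the sequence to length $n$ with ones decreases none of them, and padding with zeros increases none. Applying Lemma 1 to both paddings bounds their expected total absolute value by $O(n^\gamma)$.

Now let $R_q=\sum_{i:q_i=q}(b_i-z_i)$. Each step increases $\sum_qR_q^2$ by at most $1/4$ in conditional expectation. By Cauchy–Schwarz, $\mathbb E\sum_q|R_q|=O(\sqrt{n^{2\gamma-1}\cdot n})=O(n^\gamma)$. The triangle inequality completes the proof. ∎

## 4 Algorithms

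The first algorithm uses a moving average as its surrogate and rounds it with noise.

> **Algorithm 1: Noisy moving average** (integer parameter $m\ge1$)
>
> Set $x_1=0$. In round $t$:
> 1. Draw $\lambda_t$ independently with density $\frac12e^{-|\lambda|}$.
> 2. Let the *label* $k_t$ be $\lfloor mx_t+\lambda_t\rfloor$, truncated to $\{0,\dots,m\}$. Predict $k_t/m$.
> 3. Observe $y_t$ and set $x_{t+1}=x_t+(y_t-x_t)/m^2$.

For every value of the noise, $x_t$ and $k_t$ are nondecreasing in the outcomes, so the algorithm is monotone. Also,
$$
|k_t/m-x_t|\le(|\lambda_t|+1)/m,\qquad \mathbb E|\lambda_t|=1. \tag{3}
$$

The second algorithm runs Zhang's forecaster inside a short interval around each label. Let $m\le T^{1/3}$, $n=\lceil T/m^3\rceil$ and $\rho=C\ln T/m$, where $C$ is the constant of Lemma 4 below. Put $J_k=[k/m-\rho,k/m+\rho]\cap[0,1]$, and let $A_k:[0,1]\to J_k$ be the increasing affine bijection.

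> **Algorithm 2: Moving average with local corrections**
>
> Compute labels as in Algorithm 1. Split the rounds with label $k$ into consecutive *batches* of $m^2$ rounds. Keep a copy of $\mathsf F_n$ for each label, and replace it by a fresh copy after every $n$ batches. For each batch with label $k$:
> 1. Obtain a forecast $q$ from the copy, and predict $A_k(q)$ throughout the batch.
> 2. When the batch is complete, project its average outcome onto $J_k$ and write the result as $A_k(z)$.
> 3. Feed the copy a fresh random bit with mean $z$.

The third algorithm works in any fixed dimension. Set $y_s=0$ for $s\notin\{1,\dots,T\}$.

> **Algorithm 3: Rounded harmonic forecaster** (after Fishelson and Mohri, 2026)
>
> Let $m=\lceil T^{1/(d+2)}\rceil$, $r=\lceil\sqrt T\rceil$, $\Gamma=\sum_{j=1}^r1/j$ and $w_j=1/(j\Gamma)$. Write $x_s=\sum_{j=1}^rw_jy_{s-j}$.
>
> In round $t$, draw $j\in\{1,\dots,r\}$ with probability $w_j$. Predict $\lfloor mx_{t-j}\rfloor/m$, rounding each coordinate.

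Its forecasts lie in $\operatorname{conv}\mathcal Y$ and are nondecreasing in the outcomes for every value of its coins.

## 5 Analysis

We prove the lower bounds in Sections 5.1–5.3 and the upper bounds in Sections 5.4–5.5.

### 5.1 Proof of the Lower Bounds in Theorems 1 and 2

It suffices to show that $\mathcal E\ge T^{2/3}/40$. Let $\mathbb E_e$ denote expectation under independent bits with means $e=(e_1,\dots,e_T)$. Write $\mathbb E_\theta$ when all the means equal $\theta$. Since $y_t$ is independent of $p_t$, the tests $f=1$ and $f(p)=\mathbf 1[p>\theta]$ in (1) give
$$
\mathbb E_e\sum_t(e_t-p_t)\le\operatorname{Err},\qquad \mathbb E_\theta\sum_t(p_t-\theta)_+\le\operatorname{Err}. \tag{4}
$$
Both inequalities also hold for informed forecasters.

**The ramp.** Draw $Z$ uniformly from $[1/4,1/2]$ and set $z_t=Z+t/(4T)$. Each $z_t$ lies in $[1/4,3/4]$ and has density at most $4$. Suppose that nonnegative functions $g_t$ satisfy $\sum_tg_t(\theta)\le G$ for all $\theta\in[0,1]$. Then, for $0\le\delta\le1/4$,
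$$
\mathbb E_Z\sum_tg_t(z_t-\delta)\le4\int_{1/4-\delta}^{3/4-\delta}\sum_tg_t(\theta)\,d\theta\le2G. \tag{5}
$$
Here we take $g_t(\theta)=\mathbb E_\theta(\bar\mu_t-\theta)_+$. By (2), Jensen's inequality and (4), we may use $G=\mathcal E$.

**Bound on the overshoot.** Fix $Z$ and $t$. All the means before round $t$ are at most $z_t$, and $\bar\mu_t$ is nondecreasing. The monotone coupling of Bernoulli variables gives
$$
\mathbb E_z(\bar\mu_t-z_t)_+\le g_t(z_t). \tag{6}
$$

**Bound on the lag.** Let $\delta=T^{-1/3}/4$. Flatten the end of the ramp by setting $z'_s=\min\{z_s,z_t-\delta\}$ for $s<t$. This changes fewer than $4\delta T$ means, each by at most $\delta$.

Let $Q$ and $Q'$ be the laws of $y_{<t}$ under $z$ and $z'$. Since $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$,
$$
\mathrm{KL}(Q'\|Q)\le4\delta T\cdot\delta^2\cdot\tfrac{16}3=\tfrac13 .
$$
By Pinsker's inequality, their total variation distance is less than $1/2$.

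The function $\psi=\min\{\delta,(\bar\mu_t-z_t+\delta)_+\}$ takes values in $[0,\delta]$ and is nondecreasing in the outcomes. Every $z'_s$ is at most $z_t-\delta$, so
$$
\mathbb E_Q\psi\le\mathbb E_{Q'}\psi+\delta/2\le g_t(z_t-\delta)+\delta/2. \tag{7}
$$

**Combining the bounds.** Pointwise, $\bar\mu_t\le z_t-\delta+\psi+(\bar\mu_t-z_t)_+$. Hence (6) and (7) give
$$
\mathbb E_z(z_t-\bar\mu_t)\ge\delta/2-g_t(z_t-\delta)-g_t(z_t).
$$
Sum over $t$ and average over $Z$. The left side is at most $\operatorname{Err}$ by (2) and (4). The right side is at least $\delta T/2-4\mathcal E$ by (5). Thus $5\mathcal E\ge T^{2/3}/8$. ∎

**Remark.** The proof uses only threshold tests. The same bound therefore holds for the weaker error $\sup_{\theta\in\mathbb R}|\sum_t\mathbf 1[p_t>\theta](y_t-p_t)|$, which unrestricted forecasters can keep at $\widetilde O(\sqrt T)$ (Okoroafor, Kleinberg and Kim, 2025).

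### 5.2 Proof of Theorem 3

**The forecaster stays close to the ramp.** Now take $g_t(\theta)=\mathbb E_\theta(p_t-\theta)_+$. The history on the ramp, including the revealed means, can be coupled below the history with constant mean $z_t$. Monotonicity gives $\mathbb E_z(p_t-z_t)_+\le g_t(z_t)$.

Apply (4) and (5) to the identity $|p_t-z_t|=(z_t-p_t)+2(p_t-z_t)_+$. This shows that some value of $Z$, which we now fix, satisfies
$$
D:=\mathbb E_z\sum_t|p_t-z_t|\le5\operatorname{Err}.
$$

**Comparison with the sampling noise.** Let $M=\lceil T^{1/3}\rceil$ and $\chi_k(x)=(1-|Mx-k|)_+$ for $0\le k\le M$. On $[0,1]$ these functions sum to one, and
$$\sum_k(\chi_k(x)-\chi_k(x'))^2\le\sum_k|\chi_k(x)-\chi_k(x')|\le2M|x-x'|.$$
Define
$$
S_k=\sum_t\chi_k(z_t)(y_t-z_t),\qquad S'_k=\sum_t\chi_k(p_t)(y_t-z_t).
$$
The tests $\sum_k\pm\chi_k$ in (1) give $\operatorname{Err}\ge\mathbb E\sum_k|S'_k|-D$.

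Each $S_k-S'_k$ is a sum of martingale differences, and $\operatorname{Var}(y_t)\le1/4$. Therefore $\mathbb E\sum_k(S_k-S_k')^2\le MD/2$. By Cauchy–Schwarz,
$$\mathbb E\sum_k|S_k-S_k'|\le M\sqrt D .$$

**Size of the noise.** Let $T$ be large. At least $M/5$ of the functions $\chi_k$ are supported inside $[z_1,z_T]$. For each of them, $\chi_k(z_t)\ge1/2$ in at least $T/M$ rounds, so $V_k:=\mathbb ES_k^2\ge3T/(64M)\ge1$.

The summands of $S_k$ are independent, centered and bounded by one. Hence $\mathbb ES_k^4\le3V_k^2+V_k\le4V_k^2$, and Hölder's inequality gives
$$\mathbb E|S_k|\ge V_k^{3/2}/(\mathbb ES_k^4)^{1/2}\ge\sqrt{V_k}/2 .$$
It follows that $\mathbb E\sum_k|S_k|\ge T^{2/3}/50$. Together with the previous step,
$$
T^{2/3}/50\le6\operatorname{Err}+M\sqrt{5\operatorname{Err}},
$$
which forces $\operatorname{Err}=\Omega(T^{2/3})$. ∎

**Remark.** Zhang's bound has the form $B+O(\sqrt{NT})$, where the inner procedure has bias at most $B$ and uses at most $N$ values. Run on the true means, that procedure is an informed forecaster with error at most $B+\sqrt{NT}$, by the martingale estimate in Lemma 2. So $B+\sqrt{NT}=\Omega(T^{2/3})$ for every inner procedure that is nondecreasing in its inputs, even if the wrapper is not monotone.

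### 5.3 Proof of the Lower Bound in Theorem 4

We use only the three outcomes $y_t=(u_t,v_t,0,\dots,0)$ with $u_t\ge v_t$. They belong to both the chain and the cube.

**Each forecast nearly ignores the other event.** Constant tests in (1), together with (2), show that every such sequence satisfies
$$
\Big|\sum_t(\bar\mu^1_t(u,v)-u_t)\Big|\le\mathcal E,\qquad \Big|\sum_t(\bar\mu^2_t(u,v)-v_t)\Big|\le\mathcal E. \tag{8}
$$
Define $\alpha_t(u)=\bar\mu_t^1(u,\mathbf 0)$ and $\beta_t(v)=\bar\mu_t^2(\mathbf 1,v)$. The differences $\bar\mu_t^1(u,v)-\alpha_t(u)$ and $\beta_t(v)-\bar\mu_t^2(u,v)$ are nonnegative, and (8) bounds their sums. Hence
$$
\sum_t|\bar\mu_t^1(u,v)-\alpha_t(u)|\le2\mathcal E,\qquad\sum_t|\bar\mu_t^2(u,v)-\beta_t(v)|\le2\mathcal E. \tag{9}
$$

**A rotation test.** Take $f(p)=(p^2-\frac14,\ \frac34-p^1,\ 0,\dots,0)$, where superscripts denote coordinates. The terms quadratic in $p_t$ cancel, leaving
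$$
\langle f(p_t),y_t-p_t\rangle=(p_t^2-\tfrac14)(u_t-\tfrac34)-(p_t^1-\tfrac34)(v_t-\tfrac14).
$$
Sum over $t$ and average over the forecaster's coins. This replaces $p_t$ by $\mu_t$, and the result is at most $\operatorname{Err}$ by (1).

Replacing $\mu_t$ by $\bar\mu_t$ changes the sum by at most $\frac32T\cdot\operatorname{Inv}$. By (9), passing next to $(\alpha_t,\beta_t)$ changes it by at most $3\mathcal E$. Thus, for all $u\ge v$,
$$
\sum_t\Big[(\beta_t(v)-\tfrac14)(u_t-\tfrac34)-(\alpha_t(u)-\tfrac34)(v_t-\tfrac14)\Big]\le5\mathcal E. \tag{10}
$$

**The hard distribution.** Let $L=\lceil\log_2T\rceil+1$. Attach an independent standard Gaussian $\xi_I$ to each dyadic interval $I$ of $\{1,\dots,2^{L-1}\}$. Each round lies in exactly $L$ of these intervals. Each prefix $\{1,\dots,s\}$ has a partition $\mathcal D_s$ into at most $L$ of them. With further independent standard Gaussians $\zeta_s$, put
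$$
G_s=\frac1{\sqrt L}\Big(\sum_{I\in\mathcal D_s}\xi_I+\sqrt{L-|\mathcal D_s|}\,\zeta_s\Big),\qquad H_t=\frac1{\sqrt L}\sum_{I\ni t}\xi_I .
$$
These variables are jointly Gaussian with unit variances, and $\operatorname{Cov}(G_s,H_t)=\mathbf 1[t\le s]/L$. The signs $\sigma_s=\operatorname{sgn}G_s$ and $\tau_t=\operatorname{sgn}H_t$ therefore have mean zero and satisfy:

1. $\tau_t$ is independent of $\sigma_{<t}$.
2. $(\sigma_t,\tau_{<t})$ has the same law as $(\sigma_T,\tau_{<t})$, because the underlying Gaussian vectors have the same covariance.
3. $\mathbb E[\sigma_T\tau_t]=\frac2\pi\arcsin\frac1L\ge\frac2{\pi L}$, by Sheppard's formula.

Draw independent uniform variables $U_t\in[0,1]$ and set
$$
u_t=\mathbf 1\big[U_t\le(3+\sigma_t)/4\big],\qquad v_t=\mathbf 1\big[U_t\le(1+\tau_t)/4\big].
$$
Then $u\ge v$. Given all the signs and $U_{<t}$, the variables $u_t-\frac34$ and $v_t-\frac14$ have means $\sigma_t/4$ and $\tau_t/4$.

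**Combining the bounds.** We take the expectation of (10). Since $\alpha_t(u)$ is a function of $(\sigma_{<t},U_{<t})$, property 1 shows that the second product has mean zero. Since $\beta_t(v)$ is a function of $(\tau_{<t},U_{<t})$, property 2 shows that the first product has mean
$$\tfrac14\mathbb E[\sigma_t\beta_t(v)]=\tfrac14\mathbb E[\sigma_T\beta_t(v)].$$
Now apply (8) to the sequence $(\mathbf 1,v)$, and then use property 3:
$$
5\mathcal E\ge\frac14\,\mathbb E\Big[\sigma_T\sum_t\beta_t(v)\Big]\ge\frac14\sum_t\mathbb E[\sigma_Tv_t]-\frac{\mathcal E}4\ge\frac T{8\pi L}-\frac{\mathcal E}4 .
$$
Hence $\mathcal E\ge T/(42\pi L)\ge T/(132L)$. ∎

### 5.4 Proofs of the Upper Bounds

Fix the outcome sequence and assume that $T$ is large. For Algorithms 1 and 2, let $\phi_k(x)$ be the probability of label $k$ when $x_t=x$. For an interval $I$ of rounds, put $N_k(I)=\sum_{t\in I}\phi_k(x_t)$. The next two lemmas are proved in Section 5.5.

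**Lemma 3.** *For every label $k$ and interval $I$,*
$$\Big|\sum_{t\in I}\phi_k(x_t)(y_t-x_t)\Big|\le2m+\frac{2N_k(I)}m .$$

**Lemma 4.** *There is an absolute constant $C$ such that, with probability at least $1-1/T$, every batch $\mathcal B$, complete or not, satisfies $|\sum_{t\in\mathcal B}(y_t-k/m)|\le Cm\ln T$, where $k$ is its label.*

**Algorithm 1 (Theorem 1).** The signed error at $k/m$ is
$$
\sum_{t:k_t=k}\Big(x_t-\frac km\Big)+\sum_t\phi_k(x_t)(y_t-x_t)+\sum_t\big(\mathbf 1[k_t=k]-\phi_k(x_t)\big)(y_t-x_t).
$$
Bound the first sum by (3) and the second by Lemma 3. The third has independent centered terms, and its variances over all $k$ total at most $T$. By Cauchy–Schwarz,
$$
\operatorname{Err}\le4T/m+2m(m+1)+\sqrt{(m+1)T}.
$$
Taking $m=\lceil T^{1/3}\rceil$ gives $O(T^{2/3})$. ∎

**Algorithm 2 (Theorem 2).** By (3), $|\mu_t-x_t|\le\rho+2/m$. Since $x_t$ is nondecreasing in the outcomes,
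$$\operatorname{Inv}\le2\rho+4/m=O(\log T/m).$$

Failure of the event in Lemma 4 contributes at most $1$ to the expected error. Condition on labels for which the event holds. The average of every complete batch then lies in $J_k$, so the projection does nothing. The numbers $z$ are now fixed and do not depend on the coins of the copies.

A complete batch has signed error $m^2|J_k|(z-q)$. By Lemma 2, the complete batches of one copy contribute $O(m^2\rho\,n^\gamma)$ in expectation. At most $m+1+T/(m^2n)\le2m+1$ copies receive a complete batch.

There are at most $m+1$ incomplete batches, and each contributes at most $Cm\ln T+m^2\rho$. Merging equal forecasts from different copies or batches cannot increase the error. Therefore
$$
\operatorname{Err}=O(m^2n^\gamma\log T)=O(T^\gamma m^{2-3\gamma}\log T).
$$
Take $m=\lfloor T^{1/3-a}\rfloor$ and $\kappa=2-3\gamma>0$. The running time is polynomial by Lemma 1. ∎

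**Algorithm 3 (Theorem 4).** We bound the error in one coordinate and omit its index. There are at most $(m+1)^d$ forecast vectors. As for Algorithm 1, replacing each indicator $\mathbf 1[p_t=p]$ by its probability costs at most $\sqrt{(m+1)^dT}$ in expectation. Now group the terms by $s=t-j$ and remove the rounding, at a cost of $T/m$. What remains is at most $\sum_s|b_s|$, where
$$
b_s=\sum_{1\le j\le r:\ 1\le s+j\le T}w_j(y_{s+j}-x_s).
$$
Outside the range $0\le s\le T-r$, fewer than $2r$ terms are nonzero, and each has $|b_s|\le1$. Inside that range,
$$
b_s=\frac1\Gamma\sum_{j=1}^r\frac{y_{s+j}-y_{s-j}}j .
$$
This is a convolution whose Fourier multiplier has modulus $\frac2\Gamma|\sum_{j\le r}\sin(j\omega)/j|$.

For $0<\omega\le\pi$, the terms with $j\le1/\omega$ contribute at most $1$ to the last sum. The others contribute at most $\pi$ by Abel summation, since sums of $\sin(j\omega)$ over consecutive $j$ are bounded by $\pi/\omega$. Parseval's identity and Cauchy–Schwarz now give
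$$\sum_s|b_s|\le2r+2(\pi+1)T/\Gamma .$$
Since $\Gamma\ge\frac12\ln T$, we obtain $\operatorname{Err}=O(T/\log T)$.

Finally, the informed forecaster $p_t=\lfloor me_t\rfloor/m$ is monotone. Its error in each coordinate is at most $T/m+\sqrt{(m+1)^dT}=O(T^{(d+1)/(d+2)})$. ∎

### 5.5 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* For fixed noise $\lambda$, the points $x\in[0,1]$ that receive label $k$ form a set of length at most $(1+|\lambda|)/m$. Hence $\int_0^1\phi_k\le2/m$.

If $|x-x_t|\le m^{-2}$, the densities of $mx+\lambda$ and $mx_t+\lambda$ differ by a factor of at most $e^{1/m}$. So $|\phi_k(x)-\phi_k(x_t)|\le2\phi_k(x_t)/m$. Since $y_t-x_t=m^2(x_{t+1}-x_t)$, it follows that
$$
\Big|\phi_k(x_t)(y_t-x_t)-m^2\int_{x_t}^{x_{t+1}}\phi_k(x)\,dx\Big|\le\frac{2\phi_k(x_t)}m .
$$
Sum over $t\in I$. The signed integrals telescope to a single integral of absolute value at most $2/m$. ∎

*Proof of Lemma 4.* Let $\ell=\ln T$. The labels are independent because the outcomes are fixed. By Bernstein's inequality, the Laplace tail bound and a union bound, the following hold together with probability at least $1-1/T$. First, $|\lambda_t|\le3\ell$ for all $t$. Second, for all $k$ and $I$, and for both choices $c_t=1$ and $c_t=y_t-x_t$,
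$$
\Big|\sum_{t\in I}\big(\mathbf 1[k_t=k]-\phi_k(x_t)\big)c_t\Big|=O\big(\sqrt{N_k(I)\ell}+\ell\big).
$$

Let $I$ be the smallest interval containing $\mathcal B$. Its rounds with label $k$ are exactly those of $\mathcal B$. Since $|\mathcal B|\le m^2$, the choice $c_t=1$ gives $N_k(I)=O(m^2+\ell)$. The other choice and Lemma 3 then give $|\sum_{t\in\mathcal B}(y_t-x_t)|=O(m\ell)$. By (3), $\sum_{t\in\mathcal B}|x_t-k/m|\le m(3\ell+1)$. Adding the two bounds proves the lemma. ∎

## 6 Discussion

We have determined the optimal monotone calibration error, up to constant factors, for every fixed number of ordered outcomes or binary events. In the binary case it is the classical $T^{2/3}$. Every forecaster that does better, including those of Zhang and Noarov, must sometimes lower its expected forecast when a past $0$ is changed to a $1$. With three ordered outcomes, every forecaster with a polynomial rate must have inversion $\Omega(1/\log T)$.

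Two questions remain open. Theorem 2 identifies the critical exponent of the inversion, but not the optimal error above it. For unordered classes, one might require only that changing a past outcome to class $i$ never lowers the forecast of $i$. Our proof of (9) does not apply under this weaker requirement, and we do not know whether it permits a polynomial rate.
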